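# On the Computational Power of RNNs up to Relabeling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Korsky and Berwick showed that recurrent neural networks (RNNs) recognize every context-free language after a relabeling of its symbols. What else can be recognized in this way? We study letter-to-letter relabelings of networks that use exact arithmetic and accept when their output is zero. We prove that one-layer ReLU RNNs with rational weights then recognize all of NLIN, nondeterministic linear time on a *random access* machine. Linear RNNs with integer weights also suffice, and one fixed linear RNN with 28 nodes plays the role of the Dyck language. Conversely, every language obtained from these two kinds of network is in nondeterministic Turing time $O(n\log^2 n)$. Allowing real and infinite weights, we also obtain all of NLIN from Gated Recurrent Units (GRUs) with a linear output and eight nodes beyond those of a finite automaton.

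## Introduction

Korsky and Berwick [1] build RNNs for context-free languages from the Chomsky–Schützenberger theorem. They construct a network for a Dyck language, run it beside a finite automaton, and relabel the symbols. The relabeling is itself a resource, because a symbol can carry hints that the network only has to check. We ask how powerful this resource is.

If a relabeling may erase symbols freely, two stacks already give every recursively enumerable language [2]. We therefore allow only letter-to-letter maps, for which the Chomsky–Schützenberger theorem also has versions [3]. The network then gets one step and $O(1)$ bits of hints per input symbol.

The resulting classes are essentially the nondeterministic linear and piecewise-linear classes of Moore [4]. ReLU networks can simulate several stacks, an idea that goes back to [5] and still underlies recent work [6]. Together with a theorem of Book and Greibach [7], this shows that their relabeled languages include $\mathrm{NTIME}(n)$, nondeterministic linear time on a multitape Turing machine. We know of no stronger general inclusion in the literature. For rational weights, step-by-step simulation gives the upper bound $\mathrm{NTIME}(n^2)$.

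Linear-time algorithms, however, usually follow pointers. The nondeterministic class that allows this is Grandjean's NLIN [8], [9]. It contains $\mathrm{NTIME}(n)$, and hence the context-free languages. It also contains satisfiability and 3-colorability in their ordinary list encodings, which are not known to lie in $\mathrm{NTIME}(n)$. The standard simulation of random access sorts the memory accesses [9], [10]. On tapes or stacks this costs a logarithmic factor, for which a letter-to-letter relabeling has no room.

We show that recurrent networks can avoid this factor. The hints attach a prime to each memory access, and the network compares two sums of fractions, at a cost of $O(1)$ steps per bit. Products and sums of fractions are familiar *randomized* tests for equality of multisets [11], [12]. Our test makes no errors, uses a fixed finite set of integer matrices, and certifies its own primes. For GRUs no primes are needed, since the sigmoid gate gives an exact test by itself.

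## 1 Simple RNNs

As in [1], a *simple RNN* has a fixed initial state $h_0$, reads one-hot vectors $x_t$, and computes
$$h_t=\mathrm{ReLU}(W_xx_t+W_hh_{t-1}+b_h),\qquad o_t=W_oh_t+b_o\in\mathbb R.$$
A *linear RNN*, or weighted automaton, has a matrix $A_\gamma$ for each symbol $\gamma$. On input $y_1y_2\dots$ it computes
$$h_t=A_{y_t}h_{t-1},\qquad o_t=W_oh_t,$$
and we allow it several outputs. The *$\{0\}$-language* of a network is the set of words on which its final output is zero. Initial states count as weights, and we ignore the empty word throughout.

A language $L\subseteq\Sigma^+$ is a *relabeling* of $K\subseteq\Gamma^+$ if $L=\pi(K)$ for a map $\pi:\Gamma\to\Sigma$ applied letter by letter.

A *RAM* has a finite program, finitely many registers, and cells $M[0],M[1],\dots$. Registers and cells hold natural numbers and start at $0$. The instructions are:

- $r\leftarrow0$, $r\leftarrow1$, $r\leftarrow r'+r''$, $r\leftarrow\max(r'-r'',0)$, and jump if $r=0$;
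- $r\leftarrow M[r']$ and $M[r']\leftarrow r$;
- *guess* $r$, which stores an arbitrary number in $r$;
- *read* $r$, which removes a nondeterministically chosen nonempty prefix from the remaining input and stores it in $r$;
- *accept*, which changes nothing and repeats forever.

Here the letters of $\Sigma$ have binary codes of a common length. A block of input is stored as the number whose binary expansion is $1$ followed by the codes of its letters. A word is accepted if some run consumes all of it and reaches *accept*.

We say that $L\in\mathrm{NLIN}$ if some RAM accepts exactly $L$ and each $w\in L$ of length $n$ has an accepting run whose length and stored numbers are all at most
$$s(n)=\frac{cn}{\log_2(n+1)},$$
for a constant $c$. Such a run handles $O(n)$ bits in total. The usual definition prescribes input blocks of a particular length $\Theta(\log n)$. A machine can check the lengths of the blocks it reads, so that definition is covered.

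We begin by writing runs as words, using the sorting method of [10]. Fix a RAM for $L\in\mathrm{NLIN}$.

A *row* of width $b\ge1$ consists of $b$ letters followed by an end marker. Every letter of the row, including the marker, names the same line of the program and carries the same two flags, "first" and "last". The $b$ letters are tuples, so that they spell several $b$-bit numbers on parallel tracks, most significant bit first. The tracks hold:

- an *incoming state*, made of a counter $i$, values for the registers, and a quadruple $Y^-$;
- an *outgoing state*, made of a counter $i'$, values for the registers, and a quadruple $Y$;
- a quadruple $X$;
- an input track, whose entries are letters of $\Sigma$ or blanks.

A quadruple $(a,t,v,v')$ records that cell $a$ held $v$ before step $t$ and $v'$ after it. We impose the following conditions on a sequence of at least two rows.

**(R1)** The flags mark exactly the first and last rows. The first row names the first line of the program, and its incoming counter and registers are $0$. The last row names *accept*, and all bits of its incoming counter are $1$. In every row but the last, $i'=i+1$.

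**(R2)** The outgoing registers result from the incoming ones by the named instruction, without overflow. The next row names the line to be executed next. In a *read* row, the input track spells the block that was read, with each letter at the last bit of its code. It is blank elsewhere.

**(R3)** We have $X=(a,i,v,v')$, where $i$ is the incoming counter. For $r\leftarrow M[r']$, the address $a$ is the incoming value of $r'$, and $v=v'$ is the outgoing value of $r$. For $M[r']\leftarrow r$, the numbers $a$ and $v'$ are the incoming values of $r'$ and $r$. For all other instructions, $a=0$ and $v=v'$.

**(R4)** Write $Y=(a,t,v,v')$ and $Y^-=(a_-,t_-,v_-,v'_-)$. In the first row, $v=0$. In every other row, $(a_-,t_-)<(a,t)$ lexicographically, with $v=v'_-$ if $a=a_-$ and $v=0$ otherwise.

**(C)** The outgoing state of each row but the last equals the incoming state of the next row, as strings.

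**(P)** The list of all the $Y$ is a permutation of the list of all the $X$.

A word $\tau$ satisfying these conditions is a *transcript*. Let $\mathrm{in}(\tau)$ be its input track with the blanks erased.

Conditions (R1)–(R4) define a regular language, because a finite automaton can check sums and comparisons on parallel tracks. Condition (C) has the form $g_1(\tau)=g_2(\tau)$ for two homomorphisms into $\{0,1\}^*$. The map $g_1$ erases the last row and writes out the remaining outgoing states and end markers in a fixed-length code. The map $g_2$ erases the first row and does the same with the incoming states.

**Lemma 1.1.** In any word satisfying (R1)–(R4) and (C), the rows have a common width $b$ and their incoming counters are $0,1,\dots,2^b-1$. Every transcript $\tau$ has $\mathrm{in}(\tau)\in L$. Conversely, if $w\in L$ and $2^b>s(|w|)$, then some transcript of width $b$ has $\mathrm{in}(\tau)=w$.

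*Proof.* By (C), adjacent rows have equal widths. The counters are then determined by (R1) and (C).

In a transcript, (P) and (R4) show that the $Y$ are the records $X$ sorted by address and then by time. By (R4), the value $v$ in each record is the value $v'$ of the previous access to the same cell, or $0$ if there was none. Induction on the rows, using (R2), (R3) and (C), now shows that they describe a run of the RAM. This run consumes $\mathrm{in}(\tau)$ and accepts.

For the converse, extend an accepting run to $2^b$ steps by repeating *accept*. All of its numbers fit in $b$ bits. Write its accesses on the $X$ tracks, and the same accesses in sorted order on the $Y$ tracks. ∎

The difficult condition is (P). A linear RNN can multiply a stored integer of any size by a $b$-digit input number in $b$ steps. We therefore express (P) through such multiplications.

Let $B\ge2$, and let $X_0,\dots,X_{B-1}$ and $Y_0,\dots,Y_{B-1}$ be quadruples of integers in $[0,B^2/2)$. A *tagging* is a choice of integers $p_i,q_i\in[B^2/2,B^2)$ with $q_0<q_1<\dots<q_{B-1}$. For $j=1,2,3,4$, put
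$$P=\prod_ip_i,\qquad Q=\prod_iq_i,\qquad S_j=P\sum_i\frac{X_{i,j}}{p_i},\qquad T_j=Q\sum_i\frac{Y_{i,j}}{q_i}.$$
Consider the equations
$$P=Q,\qquad S_j=T_j\quad(j=1,2,3,4),\qquad \alpha Q-\beta B!=1.\tag{1}$$

**Lemma 1.2.** If some tagging and some integers $\alpha,\beta$ satisfy (1), then the two lists are permutations of each other. The converse holds for all $B$ above an absolute constant $B_0$, and we may take $0\le\alpha,\beta<B^{2B}$.

*Proof.* Suppose (1) holds. By its last equation, every prime factor of $Q$ exceeds $B$. Since $2\le q_i<B^2$, each $q_i$ is prime. Thus $Q$ is a product of $B$ distinct primes. It is also the product of the $B$ integers $p_i\ge2$, so the $p_i$ are these same primes in some order.

Suppose $p_i=q_k$. Reducing $S_j=T_j$ modulo $q_k$ leaves one term on each side:
$$X_{i,j}\,\frac Q{q_k}\equiv Y_{k,j}\,\frac Q{q_k}\pmod{q_k}.$$
The factor $Q/q_k$ is invertible modulo $q_k$, and both entries lie in $[0,q_k)$. Hence $X_i=Y_k$, and matching equal tags gives the permutation.

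Conversely, for large $B$ the prime number theorem provides $B$ primes in $[B^2/2,B^2)$, all greater than $B$. Use them in increasing order as the $q_k$, and give each $X_i$ the tag of the $Y_k$ matched to it. Then $P=Q$ and $S_j=T_j$. Finally, let $\alpha\in[1,B!]$ be an inverse of $Q$ modulo $B!$, and let $\beta=(\alpha Q-1)/B!<Q$. ∎

The tags and the numbers $\alpha,\beta$ have $O(B\log B)$ bits altogether. For $B=2^b$, this is proportional to the length of the transcript, so we can afford to include them.

To form a *tagged word*, give each row three more tracks $p,q,q^-$, each holding $b$ digits in base $4$. Make $q^-$ part of the incoming state and $q$ part of the outgoing state, and extend $g_1,g_2$ accordingly. After the last row, append a *tail* of pairs of bits that spell $\alpha$ and $\beta$ in binary, most significant bit first. The maps $g_1$, $g_2$ and $\mathrm{in}$ erase the tail. We add one regular condition:

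**(R5)** The leading digits of $p$ and $q$ are $2$ or $3$, and $q^-<q$ in every row but the first.

For a $b$-bit number $x$, let $\tilde x$ be the number with the same digits read in base $4$. This map is injective, and $\tilde x<B^2/3$. So when (R1)–(R5) and (C) hold, the new tracks form a tagging of the lists $\tilde X_i$ and $\tilde Y_i$.

We can now describe the fixed linear RNN. Its 28 nodes are:

- a constant node $E$, four nodes $C_1,\dots,C_4$, and a node $G$;
- eleven nodes $P,Q,F,S_1,\dots,S_4,T_1,\dots,T_4$;
- a working copy of each of these eleven, written with a hat.

Initially $E,C_1,\dots,C_4,P,Q,F$ equal $1$, and all other nodes equal $0$. The input symbols are the following instructions. The assignments within an instruction are simultaneous, and nodes not assigned keep their values.

- $\mathrm{append}(k,x)$, for $k\in\{1,2,3,4\}$ and a bit $x$, sets $C_k\leftarrow2C_k+xE$.
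- $\mathrm{digit}(\delta,\delta',\iota,\xi,\eta)$, for $\delta,\delta'\in\{0,1,2,3\}$, a bit $\iota$, and $\xi,\eta\in\{0,1\}^4$, sets
$$\hat P\leftarrow4\hat P+\delta P,\qquad \hat Q\leftarrow4\hat Q+\delta'Q,\qquad \hat F\leftarrow2\hat F+\iota F,$$
$$\hat S_j\leftarrow4\hat S_j+\delta S_j+\xi_jP,\qquad \hat T_j\leftarrow4\hat T_j+\delta'T_j+\eta_jQ.$$
- $\mathrm{end}$ sets $P\leftarrow\hat P$, $Q\leftarrow\hat Q$, $S_j\leftarrow\hat S_j$, $T_j\leftarrow\hat T_j$ and $F\leftarrow\hat F+F$, and sets every working copy to $0$.
- $\mathrm{tail}(\mu,\nu)$, for bits $\mu,\nu$, sets $G\leftarrow2G+\mu Q-\nu F$.

The eight outputs are
$$C_1-C_2,\qquad C_3-C_4,\qquad P-Q,\qquad S_j-T_j\quad(j=1,2,3,4),\qquad G-E.$$
Let $H$ be the $\{0\}$-language of this network. It does not depend on $L$.

The node $C_k$ holds the binary number $1u$, where $u$ is the string of bits appended to it. Thus the first two outputs compare strings, as in Paterson's matrix encoding of words [13].

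Each letter of a tagged word has an *arithmetic instruction*. An end marker gives $\mathrm{end}$, and a tail letter $(\mu,\nu)$ gives $\mathrm{tail}(\mu,\nu)$. Any other letter gives $\mathrm{digit}$, with its digits of $p,q,i,X,Y$ as the arguments.

**Lemma 1.3.** Suppose a tagged word satisfies (R1)–(R5) and (C), and the network executes its arithmetic instructions. Then the last six outputs vanish if and only if (1) holds for the lists $\tilde X_i,\tilde Y_i$, with the tags and tail of that word.

*Proof.* The working copies are $0$ at the start of each row, and the nodes $P,Q,F,S_j,T_j$ do not change until its end marker. By Horner's rule, row $i$ therefore has the net effect
$$(P,S_j)\leftarrow(p_iP,\ p_iS_j+\tilde X_{i,j}P),\qquad (Q,T_j)\leftarrow(q_iQ,\ q_iT_j+\tilde Y_{i,j}Q),\qquad F\leftarrow(i+1)F.$$
This adds $\tilde X_{i,j}/p_i$ to $S_j/P$ and $\tilde Y_{i,j}/q_i$ to $T_j/Q$. After the last row, $P,Q,S_j,T_j$ have the values defined before (1). By Lemma 1.1 we also have $F=B!$. The tail then sets $G=\alpha Q-\beta B!$. ∎

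These lemmas give a representation of NLIN in the style of Chomsky and Schützenberger.

**Theorem 1.4.** For every $L\in\mathrm{NLIN}$ there are an alphabet $\Gamma$, a regular language $R\subseteq\Gamma^+$ and a homomorphism $g$ such that $L$ is a relabeling of $R\cap g^{-1}(H)$.

*Proof.* Let $w\in L$ have length $n$, and let $B=2^b$ be the least power of two above $\max(s(n),B_0)$. By Lemmas 1.1 and 1.2, $w$ has a tagged transcript satisfying (R5) and (1), of length
$$(b+1)B+2bB\le c'n.$$
Here $c'$ is an integer independent of $w$.

Let $\Gamma$ consist of the pairs $(\ell,u)$, where $\ell\in\Sigma$ and $u$ is a possibly empty string of at most $c'$ letters from the alphabet of tagged words. Put $\pi(\ell,u)=\ell$. For $y\in\Gamma^+$, let $\tau(y)$ be the concatenation of its second components. Let $R$ be the set of $y$ for which $\tau(y)$ is a tagged word satisfying (R1)–(R5). This language is regular.

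Define $g(\ell,u)$ to be the following sequence of instructions. Append $g_1(u)$ to $C_1$ and $g_2(u)$ to $C_2$. Append the code of $\ell$ to $C_3$ and the code of $\mathrm{in}(u)$ to $C_4$. Then execute the arithmetic instructions of $u$.

The appends and the arithmetic instructions do not affect each other. So by Lemma 1.3, a word $y\in R$ has $g(y)\in H$ exactly when $\tau(y)$ satisfies (C) and (1) and $\mathrm{in}(\tau(y))=\pi(y)$. In that case Lemma 1.2 gives (P), and Lemma 1.1 gives $\pi(y)\in L$.

Conversely, given $w\in L$, cut its tagged transcript into $n$ pieces of length at most $c'$ and pair them with the letters of $w$. This gives a word $y\in R\cap g^{-1}(H)$ with $\pi(y)=w$. ∎

In what follows, $r$ is the number of states of a deterministic automaton for $R$.

**Corollary 1.5.** Every $L\in\mathrm{NLIN}$ is a relabeling of the $\{0\}$-language of a linear RNN with integer weights, one output and $28^2+r$ nodes.

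*Proof.* For each $\gamma\in\Gamma$, compose the instructions in $g(\gamma)$ into a single matrix $A_\gamma$. This gives a 28-node linear RNN for $g^{-1}(H)$. The vector $h_t\otimes h_t$ evolves by the matrices $A_\gamma\otimes A_\gamma$, and the sum of the squares of the eight outputs is a linear function of it. Use $r$ more nodes for the one-hot state of the automaton, and add its rejecting coordinates to the output. ∎

A simple RNN has only one recurrent matrix, so it cannot choose $A_\gamma$ directly. We shrink the state at every step, as [1] does for GRUs. An additive input can then switch nodes off, as in the simulation of probabilistic automata in [14].

**Lemma 1.6.** Consider a linear RNN over $\Gamma$ with integer weights, $m$ nodes and $k$ outputs. Its $\{0\}$-language is also that of a simple RNN with rational weights, $2(m+k)|\Gamma|$ hidden nodes and nonnegative output.

*Proof.* Let $\Phi$ be the list of the $m$ coordinate forms and the $k$ output forms. Rescale $h_0$ so that $\|h_0\|_\infty\le1$. Choose a rational $\varepsilon>0$ with
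$$|\varepsilon\varphi(A_\gamma v)|\le\|v\|_\infty$$
for all $\varphi\in\Phi$, $\gamma\in\Gamma$ and $v\in\mathbb R^m$. Then $v_t=\varepsilon^th_t$ always satisfies $\|v_t\|_\infty\le1$.

For each $\gamma$, each $\varphi$ and each sign, take a node with value
$$N^{\pm}_{\gamma,\varphi,t}=\mathrm{ReLU}\big(\pm\varepsilon\varphi(A_\gamma v_{t-1})+x_{t,\gamma}-1\big).$$
This value is $0$ unless $\gamma$ is the current symbol. In that case it is the positive or negative part of $\varphi(v_t)$. Hence
$$\varphi(v_t)=\sum_\gamma\big(N^+_{\gamma,\varphi,t}-N^-_{\gamma,\varphi,t}\big).$$
We make this identity hold at $t=0$ by storing the positive and negative parts of $\varphi(v_0)$ in the nodes of one symbol and setting the other nodes to $0$.

Thus $v_{t-1}$ is a fixed linear function of the previous nodes, and we have defined a simple RNN. Its output is the sum of all nodes that belong to output forms. This equals $\varepsilon^t\|W_oh_t\|_1$. ∎

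We arrive at the main result of this section.

**Theorem 1.7.** Every $L\in\mathrm{NLIN}$ is a relabeling of the $\{0\}$-language of a simple RNN with rational weights and $(72+r)|\Gamma|$ hidden nodes, where $\Gamma$ and $r$ come from Theorem 1.4.

*Proof.* Lemma 1.6, with $m=28$ and $k=8$, gives a network for $g^{-1}(H)$ with $72|\Gamma|$ nodes and nonnegative output. The proof of [1, Theorem 1.1] gives a simple RNN with integer weights and $r|\Gamma|$ nodes whose output is $0$ on $R$ and $1$ elsewhere. Run the two networks side by side and add their outputs. ∎

To see how much room is left, we complement this with an upper bound. As in Schönhage's algorithm for continued fractions [15], the idea is to handle a short stretch of the computation with short numbers.

**Theorem 1.8.** Every relabeling of the $\{0\}$-language of a simple RNN with rational weights lies in $\mathrm{NTIME}(n\log^2n)$.

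*Proof.* The Turing machine guesses a preimage of its input and the set of active nodes at each step. Adjoin a constant coordinate to the state and clear denominators. The guess then determines integer vectors $v_t=A_tv_{t-1}$ of a fixed dimension $d$, and it is correct exactly when
$$D_tv_{t-1}\ge0\quad\text{for all }t.\tag{2}$$
The integer matrices $A_t$ and $D_t$ come from a fixed finite set. The rows of $D_t$ express the guessed signs of the arguments of the ReLUs.

Add trivial steps until $n$ is a power of $2d^2$. Split $(0,n]$ recursively into $2d^2$ equal parts. For each interval $I$ of the resulting tree, let $A_I$ be the composition of its matrices. The machine also guesses a cone $K_I$, generated by linearly independent integer vectors, and checks that:

1. $v_0\in K_{(0,n]}$;
2. $A_{(s,s']}K_I\subseteq K_J$ whenever $J=(s',t']$ is a child of $I=(s,t]$;
3. $D_tv\ge0$ for all $v\in K_{(t-1,t]}$.

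If the checks succeed, induction down the tree gives $v_s\in K_{(s,t]}$ for every interval. Then (2) holds.

Conversely, assume (2). We construct suitable cones with $v_s\in K_{(s,t]}$ from the leaves upward. Suppose the generators for the children of $I=(s,t]$ have at most $k$ bits per entry. Completing them to bases with unit vectors and applying Cramer's rule describes each child cone by at most $2d$ inequalities, with coefficients of $dk+O(1)$ bits.

Pull these inequalities back to time $s$, and add the inequalities of a closed orthant containing $v_s$. The result is a pointed cone containing $v_s$, with coefficients of $dk+O(|I|)$ bits. By Carathéodory's theorem, $v_s$ lies in a cone generated by linearly independent extreme rays of it. Take this cone as $K_I$. By Cramer's rule again, its generators need at most $d^2k+c_1|I|$ bits per entry, where $c_1$ depends only on the network.

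At a leaf, use $D_t$ in place of the children's inequalities. Since children are shorter by the factor $2d^2$, induction bounds the entries for $K_I$ by $2c_1|I|$ bits.

Inclusions of cones can be tested on generators. So computing $A_I$ from its children and performing the checks at $I$ takes $O(1)$ arithmetic operations on integers of $O(|I|)$ bits. A multitape Turing machine multiplies $k$-bit integers in time $O(k\log k)$ [16]. Each of the $O(\log n)$ levels therefore takes time $O(n\log n)$. Finally, the machine computes $v_n=A_{(0,n]}v_0$ and tests the output. ∎

**Discussion 1.9.** Let $\mathcal L$ and $\mathcal R$ be the classes of relabelings of $\{0\}$-languages of integer linear RNNs and rational simple RNNs, respectively. We have shown
$$\mathrm{NLIN}\subseteq\mathcal L\subseteq\mathcal R\subseteq\mathrm{NTIME}(n\log^2n).$$
We do not prove that NLIN is strictly larger than $\mathrm{NTIME}(n)$, which to our knowledge is open. However, $\mathrm{NTIME}(n)$ is closed under the three operations used in Theorem 1.4. So if the single language $H$ lies in $\mathrm{NTIME}(n)$, then all of NLIN does.

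## 2 Gated RNNs

We use the GRU of [1], with a linear output:
$$z_t=\sigma(W_zx_t+U_zh_{t-1}+b_z),\qquad r_t=\sigma(W_rx_t+U_rh_{t-1}+b_r),$$
$$h_t=z_t\circ h_{t-1}+(1-z_t)\circ\tanh\big(W_hx_t+U_h(r_t\circ h_{t-1})+b_h\big),\qquad o_t=W_oh_t.$$
Here $\sigma(x)=(1+e^{-x})^{-1}$, the product $\circ$ is entrywise, and the weights are real. Like [1], we also allow infinite weights, but only in $W_z$. The expression $W_zx_t$ means the column selected by the current symbol, and we set $\sigma(\infty)=1$ and $\sigma(-\infty)=0$.

The construction of Section 1 does not transfer directly, because one node can influence another only through $\sigma$ or $\tanh$. A single node can still store a string exactly. For a binary string $u=u_1\dots u_l$, put
$$\mathrm{val}(u)=\sum_{k=1}^{l}(1+u_k)\,4^{k-l-1}.$$
The base-4 digits of this number are $1$s and $2$s. Hence $\mathrm{val}$ is injective, and it is a positive rational on nonempty strings.

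**Lemma 2.1.** Assign to each input symbol one of three actions: hold, clear, or append a given nonempty binary string. Then a single GRU node, starting at $0$, can maintain $\mathrm{val}$ of the resulting string.

*Proof.* Give the node no recurrent weights and no biases. To hold, use the entry $\infty$ in $W_z$. To clear, use $-\infty$ in $W_z$ and $0$ in $W_h$. To append a string $u$ of length $l$, use
$$\sigma^{-1}(4^{-l})\ \text{ in }W_z,\qquad \tanh^{-1}\!\left(\frac{\mathrm{val}(u)}{1-4^{-l}}\right)\ \text{ in }W_h.$$
The fraction lies in $[1/3,2/3]$, so both entries are defined. The update sends $\mathrm{val}(v)$ to $4^{-l}\mathrm{val}(v)+\mathrm{val}(u)=\mathrm{val}(vu)$. ∎

This takes care of (C). For (P) we use the update gate, which can multiply one node by the sigmoid of another. The test rests on the familiar principle that one transcendental point decides a polynomial identity.

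**Lemma 2.2.** Two finite lists of positive rationals $(a_i)$ and $(a'_i)$ are permutations of each other if and only if
$$\prod_i\sigma(a_i)=\prod_i\sigma(a'_i).$$

*Proof.* Only the "if" direction needs an argument. Let $D$ be a common denominator. By Hermite's theorem that $e$ is transcendental, so is $\theta=e^{-1/D}$. Taking reciprocals shows that the integer polynomials
$$\prod_i\big(1+Z^{Da_i}\big)\qquad\text{and}\qquad\prod_i\big(1+Z^{Da'_i}\big)$$
agree at $\theta$. They are therefore equal.

If one list is empty, so is the other. Otherwise, the least positive degrees occurring in the two polynomials are $D\min_ia_i$ and $D\min_ia'_i$. The two minima thus agree. Cancel the corresponding factor and apply induction. ∎

We now obtain the counterpart of Theorem 1.7.

**Theorem 2.3.** For every $L\in\mathrm{NLIN}$ there are an alphabet $\Gamma$ and a GRU over $\Gamma$ such that $L$ is a relabeling of its $\{0\}$-language. The GRU has a linear output, and its weights are real except for infinite entries in $W_z$. It has $8+r|\Gamma|$ hidden nodes, of which $r|\Gamma|$ simulate an $r$-state finite automaton.

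*Proof.* We use transcripts without tags. For $w\in L$ of length $n$, let $B=2^b$ be the least power of two above $s(n)$. Choose an integer $c'$, independent of $w$, with $bB\le c'n/2$. A *piece* is either a single end marker or a possibly empty string of at most $c'$ other transcript letters. A transcript of width $b$ can be cut into at most
$$B\big(\lceil b/c'\rceil+1\big)\le n/2+2B$$
pieces. Since $B=O(n/\log n)$, this is at most $n$ for all $n$ above some $n_0$.

Let $\Gamma$ consist of the pairs $(\ell,u)$, where $\ell\in\Sigma$ and $u$ is a piece or a special symbol $*$. Define $\pi$ as before, and define $\tau(y)$ as before for words without $*$. Let $R$ consist of:

- the words $y$ without $*$ for which $\tau(y)$ satisfies (R1)–(R4);
- the words $y$ of length at most $n_0$ that have $*$ in every position and satisfy $\pi(y)\in L$.

This language is regular, say with $r$ states. The proof of [1, Theorem 2.1] gives a GRU with finite weights, $r|\Gamma|$ nodes and a linear output $\rho$ that is $0$ on $R$ and $1$ elsewhere.

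We add eight nodes, all of which hold their values on symbols containing $*$. Six of them come from Lemma 2.1, where appending the empty string means holding. On the symbol $(\ell,u)$, the nodes $C_1,\dots,C_4$ append the same strings as in Theorem 1.4. The nodes $N_X$ and $N_Y$ clear if $u$ is an end marker. Otherwise, for each letter of $u$, they append its four bits of $X$ and its four bits of $Y$, respectively.

The last two nodes, $V_X$ and $V_Y$, start at $1$. Their biases and their rows of $W_h$ and $U_h$ are zero. Their entries in $W_z$ are $0$ when $u$ is an end marker and $\infty$ otherwise. Their only nonzero entries in $U_z$ are a weight $1$ from $N_X$ to $V_X$ and a weight $1$ from $N_Y$ to $V_Y$.

At each end marker, $V_X$ is therefore multiplied by $\sigma(N_X)$, where $N_X$ is the value just before clearing. The same holds for $V_Y$ and $N_Y$. If (R1)–(R4) and (C) hold, all rows have the same width, so these values encode the records injectively as positive rationals. By Lemma 2.2, we then finish with $V_X=V_Y$ exactly when (P) holds.

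Take as output
$$o=(C_1-C_2)+\sqrt2\,(C_3-C_4)+\sqrt3\,(V_X-V_Y)+\sqrt6\,\rho.$$
On any input, the three differences and $\rho$ lie in $\mathbb Q(\theta)$ for some $\theta=e^{-1/D}$. The numbers $1,\sqrt2,\sqrt3,\sqrt6$ are linearly independent over this field. Indeed, clearing denominators in a nontrivial relation would give a nonzero polynomial with algebraic coefficients that vanishes at $\theta$. Hence $o=0$ exactly when all four terms vanish.

A word $y$ without $*$ is thus accepted if and only if $\tau(y)$ is a transcript with $\mathrm{in}(\tau(y))=\pi(y)$. By Lemma 1.1, all such words have $\pi(y)\in L$. After padding with empty pieces, every word of $L$ longer than $n_0$ arises in this way. A word containing $*$ is accepted exactly when it lies in $R$, and these words supply the remaining members of $L$. ∎

**Discussion 2.4.** In [1], eight nodes and a nonlinear output are used for one Dyck language. Here eight nodes and a linear output check the entire memory of a RAM. The cost is that acceptance depends on an exact zero, whereas the GRU of [1] separates its accepting and rejecting outputs by a constant gap. We claim no such gap here or in Theorem 1.7.

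## 3 Suggestions for Further Research

The first question is whether $\mathcal L=\mathcal R$, that is, whether relabeling makes the ReLU redundant. A linear RNN can be told which nodes are active. It must then verify the $n$ inequalities (2) in $O(n)$ steps, while the certificate in Theorem 1.8 may have order $n\log n$ bits.

The second question is whether $\mathcal L=\mathrm{NLIN}$. By Horner's rule, a linear RNN can check $uv=w$ for binary numbers of any length. Equality would therefore let a nondeterministic RAM verify an $n$-bit product in $O(n/\log n)$ steps.

Finally, Theorem 1.8 does not apply to GRUs. Lemma 2.2 shows that their gates can decide identities between polynomials of exponential degree, and it would be interesting to know how far beyond NLIN this takes them.

## A.1. Tagging Examples

We illustrate the updates of Lemma 1.3 on lists of three single numbers, with small tags for readability.

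- Lists $X=(5,2,7)$ and $Y=(2,5,7)$, with tags $p=(13,11,17)$ and $q=(11,13,17)$.

The values at the ends of the rows are
$$(P,S):\quad(1,0)\to(13,5)\to(143,81)\to(2431,2378),$$
$$(Q,T):\quad(1,0)\to(11,2)\to(143,81)\to(2431,2378).$$
The final values agree.

- Lists $X=(4,0,7)$ and $Y=(0,5,7)$, with tags $p=q=(12,15,17)$.

Now the values are
$$(P,S):\quad(1,0)\to(12,4)\to(180,60)\to(3060,2280),$$
$$(Q,T):\quad(1,0)\to(12,0)\to(180,60)\to(3060,2280).$$
They agree although the lists are not permutations of each other, because $4/12=5/15$. The last equation of (1) rules out such composite tags.

## References

[1] S. A. Korsky and R. C. Berwick. On the computational power of RNNs. arXiv:1906.06349, 2019.

[2] S. Ginsburg, S. A. Greibach and M. A. Harrison. One-way stack automata. *Journal of the ACM* 14, 1967.

[3] A. Okhotin. Non-erasing variants of the Chomsky–Schützenberger theorem. *Developments in Language Theory*, 2012.

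[4] C. Moore. Dynamical recognizers: real-time language recognition by analog computers. *Theoretical Computer Science* 201, 1998.

[5] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1995.

[6] W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

[7] R. V. Book and S. A. Greibach. Quasi-realtime languages. *Mathematical Systems Theory* 4, 1970.

[8] E. Grandjean. Linear time algorithms and NP-complete problems. *SIAM Journal on Computing* 23, 1994.

[9] E. Grandjean. Sorting, linear time and the satisfiability problem. *Annals of Mathematics and Artificial Intelligence* 16, 1996.

[10] Y. Gurevich and S. Shelah. Nearly linear time. *Logic at Botik*, 1989.

[11] R. J. Lipton. Fingerprinting sets. Technical report, Princeton University, 1989.

[12] U. Haböck. Multivariate lookups based on logarithmic derivatives. IACR ePrint 2022/1530.

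[13] M. S. Paterson. Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics* 49, 1970.

[14] A. Svete, F. Nowak, A. M. Sahabdeen and R. Cotterell. Lower bounds on the expressivity of recurrent neural language models. arXiv:2405.19222, 2024.

[15] A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica* 1, 1971.

[16] D. Harvey and J. van der Hoeven. Integer multiplication in time $O(n\log n)$. *Annals of Mathematics* 193, 2021.
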